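# Gaussian Approximation at the Komlós–Major–Tusnády Rate for Quantiles under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to one logarithm, how closely the path of a locally private quantile estimator can follow an average of i.i.d. Gaussian variables. Cai, Hu, Sun and Wu obtained an almost sure error $o(\sqrt{\log\log T/T})$, and the best later bound approaches $T^{-2/3}$. With the same one-bit mechanism, the same limiting variance and weaker assumptions, we construct an online estimator whose error is $O(\log T/T)$. This is the Komlós–Major–Tusnády rate for sums of independent variables, and no running average of bounded terms improves on it. For a $\beta$-Hölder density, $0<\beta\le1$, the error is $O(T^{-1/2-\beta/(1+\beta)}\log T)$, and this exponent is optimal among all sequentially interactive locally private procedures. The algorithm uses $O(1)$ memory and also provides a variance estimator and asymptotic confidence sequences.

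## 1 Introduction

Telemetry and survey data are often too sensitive to entrust to a central server. Under local differential privacy (LDP), each user randomizes a record before releasing it, so the analyst need not be trusted [5, 7].

Quantiles are natural summaries of such data, since salaries, losses and waiting times are usually skewed. The records also tend to arrive as a stream that is inspected repeatedly. Inference must then control the whole path of estimates.

For LDP quantiles, Liu et al. [18] combined randomized response with stochastic gradient descent (SGD), and Aamand et al. [1] used noisy binary search. Cai, Hu, Sun and Wu [3] initiated time-uniform inference with a dynamically chained parallel SGD (P-SGD). Their main theorem couples the estimation error with an average of i.i.d. Gaussians, up to $o_{a.s.}(\sqrt{\log\log T/T})$. Cai, Hu and Wu [4, Theorem 5] improved this to $o_{a.s.}(T^{-1/2-c})$, where $c<1/6$ for every tuning. For mean-square Lipschitz gradients, Xie et al. [25] obtain rates approaching $T^{-2/3}$ in nonlinear problems and $T^{-3/4}$ in linear ones. Couplings in probability for constant learning rates appear in [13, 16], and fixed-time lower bounds for averaged SGD in [2].

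The almost sure rates above are polynomially slower than the rate $\log T/T$ of Komlós, Major and Tusnády (KMT) for bounded i.i.d. variables [14]. A finer analysis of P-SGD cannot close the gap, because averaged iterates have paths that are too smooth (Remark 1). Newton-type recursions avoid this defect, but their local variance depends on a private density estimate, whose error is of order $T^{-1/4}$ for Lipschitz densities. A direct coupling then stops at $T^{-3/4}$. We construct a coupling in which the density error enters only through its square.

Our contributions are the following.

(i) We give an online LDP estimator with the limiting variance of [3] and Gaussian approximation error $O_{a.s.}(\log T/T)$. For $\beta$-Hölder densities the error is $O_{a.s.}(T^{-1/2-\beta/(1+\beta)}\log T)$. Regularity is needed only near the target quantile.

(ii) We prove that no sequentially interactive LDP procedure has a better exponent, for any $\beta\in(0,1]$. For $\beta=1$, the logarithm is also necessary among running averages of bounded terms.

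(iii) For Lipschitz densities, the same reports estimate the variance at rate $T^{-1/4}\log^{1/5}T$. The exponent in [4, Theorem 6] is below $1/8$. Confidence sequences follow.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Methodologies

We begin with the notions of privacy and sequential validity that we use.

**Definition 1 (Local differential privacy, see [5])** *A sequentially interactive protocol draws one report from each user $t$, using a kernel $Q_t$ that may depend on earlier reports. It is $\epsilon$-LDP if $Q_t(E\mid\xi)\le e^\epsilon Q_t(E\mid\xi')$ for all records $\xi,\xi'$, all events $E$ and all values of the earlier reports.*

**Definition 2 (Asymptotic confidence sequence, see [24])** *Intervals $[\widetilde x_T\pm W_T]$, $T\ge m$, form a $(1-\alpha)$-asymptotic confidence sequence (AsympCS) for $x^*$ if there are possibly unobservable $W_T^\star$ such that $\mathbb P(\forall T\ge m:|\widetilde x_T-x^*|\le W_T^\star)\ge1-\alpha$ and $W_T^\star/W_T\to1$ almost surely.*

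Let $\xi_1,\xi_2,\dots$ be i.i.d. with distribution function $F$, and let $F(x^*)=\tau\in(0,1)$. We use the mechanism of [18, 3]. User $t$ receives a threshold $y_t$ and returns a bit $Y_t$, which equals $\mathbf 1\{\xi_t\le y_t\}$ with probability $r\in(0,1]$ and is a fair coin otherwise. For $r<1$ this is $\epsilon$-LDP with $\epsilon=\log\{(1+r)/(1-r)\}$. Put

$$p=\frac{1-r}{2}+r\tau,\qquad G_t=Y_t-p,\qquad g(u)=r\{F(x^*+u)-\tau\}.$$

Then $G_t$ is the private gradient of [3], and its conditional mean is $g(y_t-x^*)$. Writing $f$ for the density, $v=p(1-p)$ and $H=rf(x^*)$, the limiting variance in [3] is

$$\sigma^2=\frac{v}{H^2}=\frac{1-r^2(2\tau-1)^2}{4r^2f^2(x^*)}.\tag{1}$$

Fix $\beta\in(0,1]$. For $j\ge1$ define

$$L_j=\log(j+2),\qquad k_j=2+\lceil L_j^{3/4}\rceil,\qquad \ell_j=j^2k_j,\qquad h_j=j^{-3/(2+2\beta)}.$$

Let $t_0=0$ and $t_j=\ell_1+\dots+\ell_j$. Batch $j$ is $I_j=\{t_{j-1}+1,\dots,t_j\}$. It consists of $j^2$ consecutive *cycles* of $k_j$ users each. The first two users of each cycle are called *probes*. Set $s_t=-1$ for the second probe of each cycle, and $s_t=1$ for all other users.

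**Algorithm 1** Private Newton averaging with paired probes

1. Choose any constant $\theta_0$, and set $\widehat H_0=1$. Repeat steps 2–4 for $j=1,2,\dots$
2. In batch $j$, send the threshold $\theta_{j-1}+h_j$ to the probes and $\theta_{j-1}$ to the other users.
3. When user $T\in I_j$ reports, compute
$$X_T=\theta_{j-1}-\frac{s_TG_T}{\widehat H_{j-1}},\qquad \widetilde x_T=\frac1T\sum_{t=1}^TX_t,\qquad \widetilde\sigma_T^2=\frac{v}{\widehat H_{j-1}^2}.\tag{2}$$
4. At the end of the batch, set $\theta_j=\widetilde x_{t_j}$ and $D_j=(\overline G_j'-\overline G_j)/h_j$, where $\overline G_j'$ and $\overline G_j$ are the batch averages of $G_t$ over probes and over other users. Let $\widehat H_j$ be the projection of $j^{-1}\sum_{i\le j}D_i$ onto $[1/L_j,L_j]$.

Each user reports once, so the privacy guarantee is that of [3]. Only a fixed number of sums and counters is stored, and $T$ users require $O(T^{1/3})$ rounds of interaction.

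Estimating the gain of a Robbins–Monro recursion by finite differences is due to Venter [23]; see also [15]. The sparse, oppositely signed probes are what make a logarithmic coupling possible here. The mean gradients of the two probes cancel exactly in (2), whatever the shape of $F$, while each probe still contributes almost the same variance as any other user.

## 3 Theoretical results

We impose two local assumptions.

- (A1) $F$ has a density $f$ on a neighborhood of $x^*$, and $f(x^*)>0$.
- (A2) On that neighborhood, $|f(x)-f(x^*)|\le C_f|x-x^*|^\beta$ for some constant $C_f$.

The assumptions of [3] and [4] imply these with $\beta=1$. Throughout, we write

$$\lambda=\beta/(1+\beta)\in(0,1/2].$$

**Theorem 1** *Under (A1)–(A2), an extension of the probability space carries i.i.d. $\mathcal N(0,\sigma^2)$ variables $Z_i$, with $\sigma^2$ as in (1), such that*

$$\left|\widetilde x_T-x^*-\frac1T\sum_{i=1}^TZ_i\right|=O_{a.s.}\big(T^{-1/2-\lambda}\log T\big).$$

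*In particular, the error is $O_{a.s.}(\log T/T)$ when $\beta=1$.*

On the scale of sums, the case $\beta=1$ reduces the error from more than $T^{1/3}$ in [4] to $\log T$. The error is therefore negligible, relative to the Gaussian standard deviation, in every window of length $\gg\log^2T$. The earlier bound gives this only for windows longer than $T^{2/3}$.

**Remark 1** A change of estimator is necessary. The P-SGD average $\widehat x_T$ of [3] uses step sizes of order $s^{-a}$ and $\kappa=o(T^{1-1/(2a)})$ chains. Its iterates satisfy $\mathbb E(x_{k,s}-x^*)^2\le Cs^{-a}$; see [8] and [3, Appendix B]. The path $t\mapsto t(\widehat x_t-x^*)$, $t\le T$, thus has expected total variation at most $CT(\kappa/T)^{a/2}=o(T^{3/4})$. A Gaussian walk observed every $\lfloor\sqrt T\rfloor$ steps has total variation of order $T^{3/4}$. Hence no coupling of $\widehat x_T$ has error $o_{a.s.}(T^{-3/4})$.

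We turn next to the variance estimator.

**Theorem 2** *Under (A1)–(A2), $|\widetilde\sigma_T^2-\sigma^2|=o_{a.s.}(T^{-\lambda/2}\log^{1/5}T)$.*

Fix $\alpha\in(0,1)$. Let $\gamma_{T,m}$ be a deterministic boundary such that, with probability at least $1-\alpha$, the mean of $T$ i.i.d. standard normal variables lies in $[-\gamma_{T,m},\gamma_{T,m}]$ for all $T\ge m$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Theorem 3** *Under (A1)–(A2), the intervals $[\widetilde x_T\pm\widetilde\sigma_T\gamma_{T,m}]$, $T\ge m$, form a $(1-\alpha)$-AsympCS with*
$$W_T^\star/W_T=1+o_{a.s.}(T^{-\lambda/2}\log^{1/5}T).$$
*If $\gamma_{T,m}^2=\{z^2+\log(T/m)\}/T$, where $z>0$ solves $2\{1-\Phi(z)+z\phi(z)\}=\alpha$, then*

$$\lim_{m\to\infty}\mathbb P\big(\forall T\ge m:\ |\widetilde x_T-x^*|\le\widetilde\sigma_T\gamma_{T,m}\big)=1-\alpha.$$

The passage from a coupling to such statements is standard [24, 3, 4]. What improves here is the rate at which the computed width approaches an exactly valid one. Our last result shows that Theorem 1 is sharp.

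**Theorem 4** *(i) Fix $\beta\in(0,1]$, $\epsilon<\infty$ and a deterministic positive sequence $\psi_T\to0$. Let $\check x_T$ be any estimators, possibly randomized, based on the first $T$ reports of a sequentially interactive $\epsilon$-LDP protocol. There is an $F$ with a positive, globally $\beta$-Hölder density for which no coupling with i.i.d. $\mathcal N(0,\sigma^2)$ variables, $\sigma^2$ as in (1), satisfies*

$$\left|\check x_T-x^*-\frac1T\sum_{i=1}^TZ_i\right|=O_{a.s.}\big(\psi_TT^{-1/2-\lambda}\big).\tag{3}$$

*For $\beta=1$, this density can be taken to have a bounded continuous derivative.*

*(ii) Suppose $\check x_T=T^{-1}\sum_{t\le T}\check X_t$ with $\sup_t|\check X_t|<\infty$ almost surely. Then every coupling with i.i.d. $\mathcal N(0,\sigma^2)$ variables satisfies*

$$\limsup_{T\to\infty}\frac{T}{\log T}\left|\check x_T-x^*-\frac1T\sum_{i=1}^TZ_i\right|>0\quad\text{almost surely.}$$

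Part (ii) applies to (2), by Lemma 3 below. For $\beta=1$, the order $\log T/T$ is therefore exact for our estimator, at every $F$ satisfying (A1)–(A2). Part (i) holds because a path that stays close to a Gaussian walk reveals the variance of that walk, and hence $f(x^*)$. Privacy limits how fast this value can be learned.

## 4 Concluding remark

One private bit per user suffices to estimate a quantile with a KMT-rate Gaussian approximation, at no cost in limiting variance relative to P-SGD. Over $\beta$-Hölder densities, the optimal exponent is $1/2+\beta/(1+\beta)$.

Some limitations remain. Like those of [3, 4], our guarantees are asymptotic for each fixed $F$. The implied constants are random, and we give no finite-sample coverage bound. The tuning uses $\beta$ and has not been studied numerically. Finally, for unrestricted estimators a factor $\log T$ separates Theorem 1 from Theorem 4(i).

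## A Proofs

The letters $c$ and $C$ denote positive deterministic constants. For random quantities, $O(\cdot)$ and $o(\cdot)$ hold almost surely. We use four published results.

**(F1)** (Sakhanenko [21], bounded case.) Independent centered variables $U_1,\dots,U_n$ with $|U_i|\le1$ and variances $v_i$ can be coupled with i.i.d. standard normal $\zeta_i$ so that, for an absolute constant $c>0$,
$$\mathbb E\exp\Big(c\max_{k\le n}\Big|\sum_{i\le k}(U_i-\sqrt{v_i}\,\zeta_i)\Big|\Big)\le1+n.$$

**(F2)** (Goldstein [9]; see [22, Chapter 4].) Two laws on $\mathbb R^{\mathbb N}$ that agree on the tail $\sigma$-field admit a coupling in which the two sequences almost surely coincide from some index on.

**(F3)** (Robbins–Siegmund [20].) Let $V_j\ge0$ be adapted and $A_j,B_j,C_j\ge0$ predictable, with $\mathbb E(V_j\mid\mathcal F_{j-1})\le(1+A_j)V_{j-1}+B_j-C_j$. If $\sum_j(A_j+B_j)<\infty$ almost surely, then almost surely $V_j$ has a finite limit and $\sum_jC_j<\infty$.

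**(F4)** (Duchi–Jordan–Wainwright [5].) In a sequentially interactive $\epsilon$-LDP protocol, the laws of the first $n$ reports under i.i.d. sampling from $P$ and from $P'$ have Kullback–Leibler divergence at most $4(e^\epsilon-1)^2n\|P-P'\|_{TV}^2$.

### A.1 Auxiliary lemmas

In Lemmas 1 and 2, $(\mathcal H_t)$ is a filtration, and $\zeta_t$ is standard normal, $\mathcal H_t$-measurable and independent of $\mathcal H_{t-1}$.

Lemma 1 combines a classical absolute continuity argument [12] with (F2). Square-summable controls play a similar role in the asymptotic couplings of [11].

**Lemma 1** *Let $w_t$ be predictable with $\sum_tw_t^2<\infty$ almost surely. On an extension of the space there are i.i.d. $\mathcal N(0,\sigma^2)$ variables $Z_t$ such that, almost surely, $Z_t=\sigma\zeta_t+w_t$ for all large $t$.*

*Proof.* By scaling, take $\sigma=1$. Let $w_t^{(m)}=w_t\mathbf 1\{\sum_{i\le t}w_i^2\le m\}$. The martingale
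$$M_T=\exp\Big\{-\sum_{t\le T}w_t^{(m)}\zeta_t-\frac12\sum_{t\le T}(w_t^{(m)})^2\Big\}$$
satisfies $\mathbb EM_T^2\le e^m$. Its limit is positive, because $\sum_t w_t^{(m)}\zeta_t$ is an $L^2$-bounded martingale. Under the equivalent measure $M_\infty\,d\mathbb P$, the variables $\zeta_t+w_t^{(m)}$ are i.i.d. standard normal.

Thus the $\mathbb P$-law of $\zeta+w^{(m)}$ is absolutely continuous with respect to the Gaussian product measure. Since $\mathbb P(w^{(m)}=w)\to1$, so is the law of $\zeta+w$. By Kolmogorov's zero–one law, it agrees with the product measure on the tail $\sigma$-field. Apply (F2), and sample $Z$ from its conditional law given $\zeta+w$. ∎

The next lemma produces the squaring: a volatility error of about $t^{-\lambda/2}$ costs only about $T^{-\lambda}\sqrt T$. Following a Brownian path with little energy is the subject of [17]. We need an adapted version with finite total energy and a logarithmic error.

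**Lemma 2** *Let $a_t$ be predictable with $a_t=o(t^{-\lambda/2}L_t^{1/5})$. There are predictable $w_t$ such that $\sum_tw_t^2<\infty$ almost surely and*
$$\sum_{t\le T}(a_t\zeta_t-w_t)=O(T^{1/2-\lambda}\log T).$$

*Proof.* Put
$$A_t=t^{-\lambda}L_t^{2/5},\qquad\nu_t=t^{\lambda-1/2},\qquad\mu_t=\nu_tL_t^{-19/20}.$$
Both $\nu_t$ and $\mu_t$ are nonincreasing, and $\mu_t\le\nu_t$. Choose $n_0$ so that $L_t\ge2$ and $\nu_t^2A_t\le1$ for $t>n_0$. Replacing $a_t$ by $a_t\mathbf 1\{t>n_0,\ a_t^2\le A_t\}$ changes finitely many terms almost surely. We may therefore assume that $a_t^2\le A_t$ always, and that $a_t=0$ for $t\le n_0$.

Define $N_0=0$ and $N_t=N_{t-1}+a_t\zeta_t-w_t$, where
$$w_t=\operatorname{sgn}(N_{t-1})\min(|N_{t-1}|,c_t),\qquad c_t=\begin{cases}\mu_tA_t,&\nu_t|N_{t-1}|\le L_t,\\ \nu_tA_t,&\nu_t|N_{t-1}|>L_t.\end{cases}$$
Fix $t>n_0$ and $u\in\{\mu_t,\nu_t\}$, and let $\delta=u^2A_t\le1$. Then
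$$\mathbb E\{\cosh(uN_t)\mid\mathcal H_{t-1}\}\le e^{\delta/2}\cosh\{u(|N_{t-1}|-c_t)_+\}.$$
The right side never exceeds $e^{\delta/2}\cosh(uN_{t-1})$. If $u|N_{t-1}|\ge2$ and $uc_t\ge\delta$, it is at most $e^{-\delta/4}\cosh(uN_{t-1})$, because $(\log\cosh)'>3/4$ on $[1,\infty)$.

These two conditions hold whenever $\cosh(uN_{t-1})>K$, where $K=\cosh2$ for $u=\mu_t$ and $K=t+2$ for $u=\nu_t$. Since $e^{\delta/2}-e^{-\delta/4}\le4(1-e^{-\delta/4})$, we get
$$\mathbb E\cosh(uN_t)\le e^{-\delta/4}\,\mathbb E\cosh(uN_{t-1})+4K(1-e^{-\delta/4}).$$
Induction from $N_{n_0}=0$, using the monotonicity of $\mu_t$ and $\nu_t$, gives
$$\mathbb E\cosh(\mu_tN_t)\le4\cosh2,\qquad\mathbb E\cosh(\nu_tN_t)\le4(t+2).$$

By the second bound, $\mathbb P(\nu_t|N_t|>3L_t)\le8(t+2)^{-2}$. Borel–Cantelli yields $N_T=O(L_T/\nu_T)$, which is the claimed order.

By the first bound, $\mathbb P(\nu_t|N_{t-1}|>L_t)\le C\exp(-L_t^{1/20})$. As $\nu_tA_t=t^{-1/2}L_t^{2/5}$,
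$$\mathbb Ew_t^2\le t^{-1}L_t^{-11/10}+Ct^{-1}L_t^{4/5}\exp(-L_t^{1/20}),$$
and this is summable. ∎

We now analyze Algorithm 1. Write $e_j=\theta_j-x^*$ and $\varepsilon_t=G_t-g(y_t-x^*)$. Let $\mathcal F_j$ be generated by the reports of the first $j$ batches. Given $\mathcal F_{j-1}$, the variables $\varepsilon_t$, $t\in I_j$, are independent centered Bernoulli variables. Note that $t_j\sim j^3k_j/3$.

**Lemma 3** *Under (A1)–(A2), almost surely*
$$e_j=O(j^{-3/2}L_j^{3/8}),\qquad\sum_j\frac{\ell_je_{j-1}^2}{k_j^2}<\infty,\qquad\widehat H_j-H=O\big(h_j^\beta\sqrt{\log\log j}\big).$$
*In particular $e_{j-1}=o(h_j)$, and uniformly over $t\in I_j$,*
$$h_j+|\widehat H_{j-1}-H|=o(t^{-\lambda/2}L_t^{1/5}).\tag{4}$$

*Proof.* *Consistency of $\theta_j$.* The mean gradients of paired probes cancel, so (2) gives
$$e_j=e_{j-1}-\eta_j\{g(e_{j-1})+\bar\varepsilon_j\},\qquad\eta_j=\frac{j^2(k_j-2)}{t_j\widehat H_{j-1}},\qquad\bar\varepsilon_j=\frac{\sum_{t\in I_j}s_t\varepsilon_t}{j^2(k_j-2)}.$$
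Therefore
$$\mathbb E(e_j^2\mid\mathcal F_{j-1})\le\{e_{j-1}-\eta_jg(e_{j-1})\}^2+C\eta_j^2/\ell_j.\tag{5}$$
The projection in step 4 ensures $c/(jL_j)\le\eta_j\le CL_j/j$. Hence $\sum\eta_j=\infty$ and $\sum\eta_j^2<\infty$. Since $|g|\le1$, (F3) shows that $e_j^2$ converges and that $\sum_j\eta_je_{j-1}g(e_{j-1})<\infty$. The function $g$ is nondecreasing with $g(0)=0$ and $g'(0)=H>0$. So $ug(u)$ is bounded away from zero outside each neighborhood of zero, and $e_j\to0$ follows.

*Consistency of $\widehat H_j$.* By (A2),
$$d_j:=\mathbb E(D_j\mid\mathcal F_{j-1})=\frac{g(e_{j-1}+h_j)-g(e_{j-1})}{h_j}=H+O\big((|e_{j-1}|+h_j)^\beta\big).\tag{6}$$
By Hoeffding's lemma, $D_i-d_i$ is conditionally sub-Gaussian with variance proxy at most $(ih_i)^{-2}$. Since $h_n^{2+2\beta}=n^{-3}$,
$$\Sigma_n:=\sum_{i\le n}(ih_i)^{-2}\le Cn^{-1}h_n^{-2}=Cn^2h_n^{2\beta}.$$
The exponential maximal inequality gives
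$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}(D_i-d_i)\Big|>x\Big)\le2e^{-x^2/(2\Sigma_n)}.$$
Take $n=2^m$ and $x=2\sqrt{\Sigma_n\log m}$. Borel–Cantelli then yields
$$\frac1j\sum_{i\le j}(D_i-d_i)=O\big(h_j^\beta\sqrt{\log\log j}\big).\tag{7}$$
By (6) and (7), the projection is eventually inactive and $\widehat H_j\to H$. Consequently $j\eta_j\to3/H$.

*Rates.* Write $g(e_{j-1})=H_je_{j-1}$, with $H_j=H$ if $e_{j-1}=0$. Then $H_j$ is predictable and $H_j=H+O(|e_{j-1}|^\beta)$. Put $\pi_j=j^3L_j^{-3/4}$ and $V_j=\pi_je_j^2$. For $j\ge2$, (5) becomes
$$\mathbb E(V_j\mid\mathcal F_{j-1})\le q_jV_{j-1}+\frac{C\pi_j\eta_j^2}{\ell_j},\qquad q_j=\frac{\pi_j}{\pi_{j-1}}(1-\eta_jH_j)^2=1-\frac{3+o(1)}j.$$
Apply (F3) with $A_j=(q_j-1+1/j)_+$, $B_j=C\pi_j\eta_j^2/\ell_j$ and $C_j=V_{j-1}/j$. Here $A_j$ vanishes eventually, and $B_j=O(j^{-1}L_j^{-3/2})$ is summable. We obtain $V_j=O(1)$ and $\sum_jV_{j-1}/j<\infty$. These are the first two claims, since $\pi_{j-1}/j\asymp\ell_j/k_j^2$.

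It follows that $e_{j-1}=o(h_j)$, so (6) gives $d_j-H=O(h_j^\beta)$. As $h_j^\beta=j^{-3\lambda/2}$ with $3\lambda/2<1$, averaging preserves this order. Together with (7), this proves the third claim.

Finally, for $t\in I_j$ we have $h_j\le h_j^\beta\asymp t^{-\lambda/2}L_t^{3\lambda/8}$. Since $3\lambda/8\le3/16<1/5$, (4) follows. ∎

### A.2 Proofs of the theorems

**Proof of Theorem 1:** *Step 1: coupling within batches.* We realize the reports batch by batch, jointly with standard normal variables $\zeta_t$. Let $\mathcal G_{j-1}$ be generated by all reports and normal variables of the first $j-1$ batches.

Given the earlier reports, the variables $-s_t\varepsilon_t$, $t\in I_j$, are independent, centered and bounded by one. Their variances are $v_t=p_t(1-p_t)$, where $p_t=p+g(y_t-x^*)$. Conditionally on $\mathcal G_{j-1}$, draw them together with $(\zeta_t)_{t\in I_j}$ from the coupling (F1). There are finitely many report histories, so this choice is measurable.

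The reports then have the law prescribed by Algorithm 1. The vector $(\zeta_t)_{t\in I_j}$ is standard Gaussian and independent of $\mathcal G_{j-1}$. By (F1), Markov's inequality and Borel–Cantelli,
$$\max_{T\in I_j}\Big|\sum_{t=t_{j-1}+1}^T(-s_t\varepsilon_t-\sqrt{v_t}\,\zeta_t)\Big|=O(L_j).\tag{8}$$

Define $\mathcal H_{t_j}=\mathcal G_j$, and $\mathcal H_t=\mathcal G_{j-1}\vee\sigma(\zeta_i:i\le t)$ for $t_{j-1}<t<t_j$. This filtration reveals the reports of a batch only at its end. Hence $\zeta_t$ is independent of $\mathcal H_{t-1}$, as Lemmas 1 and 2 require.

*Step 2: decomposition.* For $t\in I_j$, put
$$m_t=e_{j-1}-\frac{s_tg(y_t-x^*)}{\widehat H_{j-1}},\qquad b_j=e_{j-1}-\Big(1-\frac2{k_j}\Big)\frac{g(e_{j-1})}{\widehat H_{j-1}}.$$
Then $b_j$ is the average of $m_t$ over any cycle of batch $j$. By (2),
$$X_t-x^*=\sigma\zeta_t+a_t\zeta_t+b_j+\rho_t,$$
where
$$a_t=\frac{\sqrt{v_t}}{\widehat H_{j-1}}-\sigma,\qquad\rho_t=m_t-b_j+\frac{-s_t\varepsilon_t-\sqrt{v_t}\,\zeta_t}{\widehat H_{j-1}}.$$
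Both $a_t$ and $b_j$ are $\mathcal G_{j-1}$-measurable.

For $a_t$: We have $v>0$ and $v_t=v+O(h_j)$, so (4) gives $a_t=o(t^{-\lambda/2}L_t^{1/5})$. Let $w_t'$ be the control supplied by Lemma 2.

For $b_j$: By (A2) and Lemma 3, both $H_j-H$ and $\widehat H_{j-1}-H$ decay polynomially in $j$. They are therefore $o(1/k_j)$, and
$$b_j=e_{j-1}\{1-(1-2/k_j)H_j/\widehat H_{j-1}\}=O(|e_{j-1}|/k_j).$$
Lemma 3 now gives $\sum_j\ell_jb_j^2<\infty$.

For $\rho_t$: Within batch $j$, the partial sums of $m_t-b_j$ vanish at the end of every cycle, and they are $O(k_jh_j)=o(1)$ in between. By (8), all partial sums of $\rho_t$ within that batch are $O(L_j)$. Set $R_0=0$ and $R_j=\sum_{t\in I_j}\rho_t$. Then $R_j$ is $\mathcal G_j$-measurable, $R_j=O(L_j)$, and $\sum_jR_{j-1}^2/\ell_j<\infty$.

*Step 3: absorbing the errors.* We spread the residual of each batch over the next batch, and define
$$w_t=w_t'+b_j+R_{j-1}/\ell_j,\qquad t\in I_j.$$
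This sequence is $(\mathcal H_t)$-predictable, and by Step 2 it is almost surely square summable. For $T\in I_j$,
$$T(\widetilde x_T-x^*)-\sum_{t\le T}(\sigma\zeta_t+w_t)=\sum_{t\le T}(a_t\zeta_t-w_t')+\sum_{t=t_{j-1}+1}^T\rho_t+\frac{t_j-T}{\ell_j}R_{j-1}.$$
The first term on the right is $O(T^{1/2-\lambda}\log T)$, and the other two are $O(\log T)$.

Lemma 1 provides i.i.d. $\mathcal N(0,\sigma^2)$ variables $Z_t$ with $\sum_{t\le T}(\sigma\zeta_t+w_t-Z_t)=O(1)$. Dividing by $T$ gives the stated bound. The estimators are functions of the reports, so the coupling transfers to an extension of the original space by sampling $Z$ from its conditional law given the report sequence. ∎

**Proof of Theorem 2:** For $T\in I_j$ we have $\widetilde\sigma_T^2-\sigma^2=v(\widehat H_{j-1}^{-2}-H^{-2})$. Since $H>0$, the claim follows from (4). ∎

**Proof of Theorem 3:** With the variables $Z_i$ of Theorem 1, set
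$$W_T^\star=\sigma\gamma_{T,m}+\Big|\widetilde x_T-x^*-\frac1T\sum_{i\le T}Z_i\Big|.$$
These half-widths give simultaneous coverage at least $1-\alpha$. Coverage at the single time $T$ forces $\gamma_{T,m}\ge\Phi^{-1}(1-\alpha/2)/\sqrt T$. Hence $W_T^\star/(\widetilde\sigma_T\gamma_{T,m})=\sigma/\widetilde\sigma_T+O(T^{-\lambda}\log T)$, and Theorem 2 gives the first claim.

For the second claim, write $\sum_{i\le T}Z_i=\sigma B_T$ for a standard Brownian motion $B$. Theorems 1 and 2, the law of the iterated logarithm, and the bound $\sup_{T\le t\le T+1}|B_t-B_T|=O(\sqrt{\log T})$ give
$$\sup_{T\le t\le T+1}\left|\frac{T(\widetilde x_T-x^*)^2}{\widetilde\sigma_T^2}-\frac{B_t^2}{t}\right|\to0.$$
By Brownian scaling, $\sup_{T\ge m}\{T(\widetilde x_T-x^*)^2/\widetilde\sigma_T^2-\log(T/m)\}$ therefore converges in law to $Q=\sup_{t\ge1}(B_t^2/t-\log t)$. Robbins and Siegmund [19] showed that $\mathbb P(Q\ge z^2)=2\{1-\Phi(z)+z\phi(z)\}$ for $z>0$. This expression is continuous in $z$, which proves the claim. ∎

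**Proof of Theorem 4:** *(i)* We perturb one density at infinitely many scales, as in the individual lower bounds of [10, Chapter 3]. Enlarging $\psi_T$ if necessary, we may assume that it is nonincreasing and at least $1/L_T$. Choose integers $T_1<T_2<\cdots$ with $2^i\sqrt{\psi_{T_i}}\to0$, and put $u_i=T_i^{-1/(2+2\beta)}$.

Let $F_0$ be a normal distribution function with $F_0(0)=\tau$. Let $\varphi$ be smooth and supported in $[-1,1]$, with $\varphi(0)=0$ and $\varphi'(0)=1$. For $\omega\in\{0,1\}^{\mathbb N}$, define
$$F_\omega(x)=F_0(x)+\sum_{i\ge1}\omega_i2^{-i}u_i^{1+\beta}\varphi(x/u_i).$$
The $i$-th perturbation of the density is supported in $[-1,1]$. Its supremum is at most $C2^{-i}u_i^\beta$, and its $\beta$-Hölder seminorm is at most $C2^{-i}$. For $T_1$ large, every $F_\omega$ is thus a distribution function with a positive $\beta$-Hölder density and $x^*=0$. The values $F_\omega'(0)$ lie in a compact subset of $(0,\infty)$. When $\beta=1$, the series of second derivatives converges uniformly, so the density has a bounded continuous derivative.

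Let $\sigma_\omega^2$ be the variance (1) under $F_\omega$, and let $\omega^{(i)}$ be $\omega$ with its $i$-th coordinate flipped. The flip changes the density at zero by $2^{-i}u_i^\beta$. Therefore
$$|\sigma_\omega-\sigma_{\omega^{(i)}}|\ge2\delta_i,\qquad\delta_i:=c\,2^{-i}T_i^{-\lambda/2}.\tag{9}$$
The two data distributions are within $C2^{-i}T_i^{-1/2}$ in total variation. By (F4) and Pinsker's inequality, the laws of the first $2T_i$ reports are within $C2^{-i}$.

Suppose that (3) can be achieved for every $F_\omega$. For $T=T_i$ with $i$ large, put $b=\lceil\psi_TT^{1-\lambda}\rceil$, $J=\lfloor T/b\rfloor$ and $U_t=t\check x_t$. Define the statistic
$$\check\sigma_i=\Big\{\frac1{Jb}\sum_{l=1}^J\big(U_{T+lb}-U_{T+(l-1)b}\big)^2\Big\}^{1/2},$$
which uses only the first $2T_i$ reports.

Computed from the Gaussian partial sums instead, this statistic has the law of $\sigma_\omega\sqrt{\chi_J^2/J}$, and so equals $\sigma_\omega+O_p(\sqrt{b/T})$. By (3) and the triangle inequality in $\mathbb R^J$, the two versions differ by $O(\psi_TT^{1/2-\lambda}/\sqrt b)$. Hence, for each fixed $\omega$,
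$$\check\sigma_i-\sigma_\omega=O_p\big(\sqrt{\psi_{T_i}}\,T_i^{-\lambda/2}\big)=o_p(\delta_i).$$
Thus $P_i(\omega):=\mathbb P_\omega(|\check\sigma_i-\sigma_\omega|\ge\delta_i)\to0$ for every $\omega$.

On the other hand, (9) and the total variation bound give
$$P_i(\omega)+P_i(\omega^{(i)})\ge1-C2^{-i}.$$
Integrating over independent fair bits $\omega$ yields $\liminf_i\int P_i\,d\omega\ge1/2$. This contradicts dominated convergence.

*(ii)* The argument is that of Erdős and Rényi [6]. Fix an integer $M\ge1$. Inside $(T,2T]$, take $\lfloor T/b\rfloor$ disjoint windows of length $b=\lfloor\sigma^2\log T/(4M^2)\rfloor$. The sums of the $Z_i$ over these windows are independent, and each exceeds $2Mb$ with probability $T^{-1/2+o(1)}$. The probability that none does is at most $\exp(-T^{1/2+o(1)})$. By Borel–Cantelli, some window sum exceeds $2Mb$ for all large $T$, almost surely.

On the event $\{\sup_t|\check X_t-x^*|\le M\}$, the sum of $\check X_t-x^*$ over that window is at most $Mb$. At one of its two endpoints $n$, we therefore have $|\sum_{t\le n}(\check X_t-x^*-Z_t)|\ge Mb/2$. The limit superior is thus almost surely positive on this event. Taking the union over $M$ completes the proof. ∎
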